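# Ranking data with ordinal labels: calibrated pairwise aggregation and its minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract** A $K$-partite ranking problem can be approached by solving the bipartite problems for consecutive labels and merging the solutions. Clémençon, Robbiano and Vayatis showed that a Kendall median of AUC-consistent rules is consistent for the volume under the ROC surface (VUS). Their theorem requires a noise condition and a class of candidates containing an optimal rule. We show that a calibrated median, available in closed form, needs neither. We then determine the minimax VUS deficit of aggregation, up to constants, as a function of the pairwise AUC deficit $\varepsilon$, the noise exponent $a$ and the number $m$ of labels used for merging. For overlapping classes, the calibrated median attains this rate in every regime, without tuning. When $m\ge1/\varepsilon$ the rate is $\varepsilon^{(1+2a)/(2+2a)}$, whereas the earlier analysis leads to $\varepsilon^{a/(1+a)}$. Finally, for continuous optimal scores, we give a necessary and sufficient condition for consistency of the Kendall median itself.

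**Keywords** K-partite ranking · Ordinal data · Volume under the ROC surface · Median ranking · Isotonic regression · Minimax rates

## 1 Introduction

Feedback often comes as a grade, such as the relevance of a document or the stage of a disease. In $K$-partite ranking, one learns from graded examples a score that sorts new observations by their unseen grades. Many algorithms exist for two grades. It is therefore tempting to run one of them on each pair of consecutive grades and to merge the $K-1$ resulting orders.

Fürnkranz et al. (2009) proposed such decompositions, merged by adding scores. Clémençon, Robbiano and Vayatis (2013), hereafter CRV, supplied a consistency theory. Their main result (Theorem 3, stated for $K=3$) is that a Kendall median of AUC-consistent rules is VUS-consistent. It assumes monotone likelihood ratios, a noise condition with exponent $a\in(0,1)$, a class of candidates containing an optimal rule, and the existence of a median. Clémençon, Depecker and Vayatis (2013) treat the bipartite analogue. Later work has addressed direct optimization of the ROC surface (Clémençon and Robbiano 2015) and the form of optimal scores for pairwise criteria (Uematsu and Lee 2015; Lukasik et al. 2025). To our knowledge, the accuracy that must be lost in merging has not been determined.

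We determine it here. Suppose that each pairwise rule has AUC deficit at most $\varepsilon$ and that $m$ labeled observations are available for merging. For every $K\ge3$ and $a\in[0,1)$, the minimax VUS deficit for overlapping classes is of order

$$
\psi_a(\varepsilon,m)=\varepsilon^{\frac{1+2a}{2+2a}}+\min\Big\{\varepsilon^{\frac{2a}{1+2a}},\ \Big(\frac{\varepsilon^2}{m}\Big)^{\frac{2a}{2+5a}},\ \frac{\varepsilon^{\frac{a}{2+2a}}}{\sqrt m}\Big\}. \tag{1}
$$

The case $a=0$ means that no noise condition is imposed. One procedure attains (1) throughout: calibrate each rule by isotonic regression, add the results, and break ties with one of the original rules.

The components of this procedure are known. Isotonic calibration of scores is due to Zadrozny and Elkan (2002). Narasimhan and Agarwal (2013) proved that it turns an AUC deficit $\varepsilon$ into a squared error $O(\sqrt\varepsilon)$. Combining their bound with plug-in inequalities (Clémençon and Robbiano 2011; Agarwal 2014) leads to the exponent $(1+a)/(4+2a)$. Like the exponent $a/(1+a)$ implicit in CRV, it is always below $1/2$. The optimal exponent is $1/2$ without any noise condition, and it tends to $3/4$ as $a\to1$. Our contribution is the sharp analysis and the matching lower bounds.

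Section 2 sets the framework and Sect. 3 describes the procedure. Performance measures are treated in Sect. 4. Section 5 contains the main results. Proofs are gathered in the Appendix.

## 2 Optimal elements

### 2.1 Probabilistic setup and notation

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, with $\mathcal X\subset\mathbb R^d$ and $K\ge3$. Write $\mu$ for the law of $X$, $p_k=\mathbb P\{Y=k\}$ and $\eta_k(x)=\mathbb P\{Y=k\mid X=x\}$. As in CRV (Sect. 3), the classes share their support, meaning that every $\eta_k$ is positive on $\mathcal X$. For $1\le k<K$, set

$$
w_k=\eta_k+\eta_{k+1},\qquad \zeta_k=\eta_{k+1}/w_k,\qquad d\nu_k=w_k\,d\mu .
$$

The pairwise posterior $\zeta_k$ is an increasing transform of the likelihood ratio of class $k+1$ to class $k$. A *scoring rule* is a measurable map $s:\mathcal X\to\mathbb R$.

### 2.2 Optimal scoring rules

The monotone likelihood ratio condition of CRV is necessary and sufficient for one rule to be optimal in all bipartite subproblems. In our notation it reads as follows.

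**Assumption 1** For all $k,l,x,x'$, we have $(\zeta_k(x)-\zeta_k(x'))(\zeta_l(x)-\zeta_l(x'))\ge0$.

Put $g=\sum_k\zeta_k$ and $D_k(x,x')=|\zeta_k(x)-\zeta_k(x')|$. Under Assumption 1, each $\zeta_k$ is a nondecreasing function of $g$, and

$$
\Delta(x,x'):=|g(x)-g(x')|=\sum_kD_k(x,x').
$$

A rule $s$ is *optimal* if $g(x)<g(x')$ implies $s(x)<s(x')$. This is equivalent to Definition 1 of CRV. It is *pairwise optimal* for $(k,k+1)$ if the same implication holds with $\zeta_k$ in place of $g$. The errors of $s$ are recorded by

$$
\ell_s(x,x')=\mathbb I\{(s(x)-s(x'))(g(x)-g(x'))<0\}+\tfrac12\mathbb I\{s(x)=s(x'),\ g(x)\ne g(x')\}.
$$

Inside expectations, $D_k$, $\Delta$ and $\ell_s$ are evaluated at independent $X,X'$ with law $\mu$.

## 3 Pairwise aggregation: from Kendall medians to calibrated medians

### 3.1 Median scoring rules

Given two rules and a pair $(X,X')$, let $T(s,s')$ equal $1$ if both rules order the pair strictly and in the same way. Let it equal $1/2$ if exactly one rule ties the pair, and $0$ otherwise. The Kendall agreement of CRV is $\tau(s,s')=\mathbb E\,T(s,s')$. A *Kendall median* of $s_1,\dots,s_{K-1}$ over a class $\mathcal S_1$ is a maximizer of $\sum_k\tau(s,s_k)$ over $s\in\mathcal S_1$.

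This criterion gives $s_k$ a full vote even where $\zeta_k$ is constant, although its order there is arbitrary. Suppose instead that $\widehat\zeta_k$ is an estimate of $\zeta_k$ and a nondecreasing function of $s_k$. Weight the vote of $s_k$ by the estimated gap. With $\widehat g=\sum_k\widehat\zeta_k$,

$$
\sum_k|\widehat\zeta_k(x)-\widehat\zeta_k(x')|\,\operatorname{sgn}(s_k(x)-s_k(x'))=\widehat g(x)-\widehat g(x').
$$

Thus any rule refining the order of $\widehat g$ follows the weighted majority on every pair. The weighted median always exists, and no combinatorial search is needed to find it.

### 3.2 The aggregation procedure

> **Calibrated aggregation for $K$-partite ranking**
>
> **Input.** Rules $s_1,\dots,s_{K-1}$, and an i.i.d. sample $(X_i,Y_i)_{i\le m}$ independent of them.
>
> 1. **Calibrate.** For each $k$, choose a nondecreasing $\varphi_k:\mathbb R\to[0,1]$ minimizing
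> $$\sum_{i:\,Y_i\in\{k,k+1\}}\big(\mathbb I\{Y_i=k+1\}-\varphi_k(s_k(X_i))\big)^2 .$$
> Take the right-continuous step function that jumps only between successive fitted values, at the observed scores. Take $\varphi_k=1/2$ if the sum is empty. Set $\widehat\zeta_k=\varphi_k\circ s_k$.
> 2. **Aggregate.** Order the points by $\widehat g=\sum_k\widehat\zeta_k$, and break ties by $s_1$.
>
> **Output.** The resulting rule $\widehat s$, called the *calibrated median*.

Since $\widehat g$ takes finitely many values, $\widehat s$ can be written as $\widehat g+\lambda\arctan s_1$ with $\lambda>0$ small. Once the scores are evaluated, sorting and pooling adjacent violators take $O(m\log m+K)$ operations.

## 4 Performance measures for $K$-partite ranking

### 4.1 Deficit of AUC

Let $\mathrm{AUC}_k(s)$ be the probability that $s$ ranks a point of class $k$ below an independent point of class $k+1$, with ties counting one half. Let $\mathcal E_k(s)=\sup_{s'}\mathrm{AUC}_k(s')-\mathrm{AUC}_k(s)$. We have

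$$
\eta_k(x)\eta_{k+1}(x')-\eta_k(x')\eta_{k+1}(x)=w_k(x)w_k(x')(\zeta_k(x')-\zeta_k(x)). \tag{2}
$$

Under Assumption 1, symmetrizing in $(x,x')$ gives the familiar formula

$$
\mathcal E_k(s)=\frac{\mathbb E[w_k(X)w_k(X')D_k\,\ell_s]}{2p_kp_{k+1}}\ \ge\ \mathbb E\big[w_k(X)w_k(X')D_k\,\mathbb I\{\ell_s>0\}\big], \tag{3}
$$

where the inequality uses $4p_kp_{k+1}\le1$.

### 4.2 Deficit of VUS

Draw one point from each class independently, and sort the points by $s$, breaking ties uniformly at random. Then $\mathrm{VUS}(s)$ is the probability that the labels appear in increasing order. For the equivalence with the volume under the ROC surface, see Scurfield (1996) and CRV (Proposition 7). Put

$$
\mathrm{VUS}^*=\mathrm{VUS}(g),\qquad C_p=(p_1\cdots p_K)^{-1},\qquad \kappa_K=3^{1-K}/K .
$$

**Proposition 1** *Under Assumption 1, the following hold for every rule $s$.*

1. $0\le\mathrm{VUS}^*-\mathrm{VUS}(s)\le C_p\,\mathbb E[\Delta\ell_s]$.
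2. *Suppose that all $\zeta_k$ lie in $[1/4,3/4]$. Let $E_-,E,E_+$ be sets with $\mu(E_\pm)\ge1/4$ and $g(x_-)\le g(x)\le g(x_+)$ on $E_-\times E\times E_+$. Then, for some $c_K>0$ depending only on $K$,*
$$\mathrm{VUS}^*-\mathrm{VUS}(s)\ge c_K\,\mathbb E[\Delta\ell_s\,\mathbb I\{X,X'\in E\}].$$

The first part plays the role of Theorem 2 of CRV for general $K$. The second is the converse needed for lower bounds.

## 5 Consistency and minimax rates of pairwise aggregation

### 5.1 Definitions and main results

A sequence of random rules is *AUC-consistent* for $(k,k+1)$ if its deficit $\mathcal E_k$ tends to zero in probability. It is *VUS-consistent* if its VUS deficit does. Consistency is *strong* when the convergence is almost sure.

**Theorem 1** (Consistency) *Let Assumption 1 hold. For each $k$, let $(s_k^{(n)})_n$ be AUC-consistent for $(k,k+1)$. If $m_n\to\infty$, the calibrated medians based on $m_n$ observations are VUS-consistent. If the pairwise rules are strongly AUC-consistent and $m_n/\log n\to\infty$, the calibrated medians are strongly VUS-consistent.*

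Rates are expressed through the noise condition of CRV. We also allow $a=0$, for which it is void.

**Assumption 2** For given $a\in[0,1)$ and $c\ge1$, we have $\mathbb E|\zeta_k(X)-\zeta_k(x)|^{-a}\le c$ for all $k$ and all $x\in\mathcal X$.

Let $\mathcal P(a,c,\kappa)$ be the set of distributions satisfying Assumptions 1 and 2, with all $p_k\ge\kappa$ and all $w_k\ge\kappa$. An *aggregation rule* is any procedure, possibly randomized, that receives $s_1,\dots,s_{K-1}$, the marginal $\mu$ and $m$ labeled observations, and returns a scoring rule $\widetilde s$. It may know $\varepsilon,a,c,\kappa$, and its output need not be a function of the $s_k$. Define

$$
\mathfrak R(\varepsilon,m)=\inf_{\widetilde s}\ \sup\ \mathbb E[\mathrm{VUS}^*-\mathrm{VUS}(\widetilde s)],
$$

where the supremum runs over $\mathcal P(a,c,\kappa)$ and over all rules with $\max_k\mathcal E_k(s_k)\le\varepsilon$. Our main result is the following.

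**Theorem 2** (Minimax rate) *Let $K\ge3$, $a\in[0,1)$, $\varepsilon\in(0,1]$ and $m\ge1$, and let $\psi_a$ be given by (1).*

1. *Let Assumptions 1 and 2 hold, and let $\mathcal E_k(s_k)\le\varepsilon$ for all $k$. For every $\kappa\in(0,1]$, the calibrated median satisfies*
$$
\mathbb E[\mathrm{VUS}^*-\mathrm{VUS}(\widehat s)]\le C_p\Big(C\,\psi_a(\varepsilon,m)+2K\,\mu\{\min_kw_k<\kappa\}\Big),
$$
*where $C$ depends only on $K,a,c,\kappa$.*
2. *If $c\ge420/(1-a)$ and $\kappa\le\kappa_K$, then $\mathfrak R(\varepsilon,m)\ge c_K'\,\psi_a(\varepsilon,m)$, where $c_K'>0$ depends only on $K$.*

*For such $c$ and $\kappa$, therefore, $\mathfrak R(\varepsilon,m)\asymp\psi_a(\varepsilon,m)$ uniformly in $\varepsilon$ and $m$, and the calibrated median attains this rate.*

**Discussion** Theorem 1 retains only Assumption 1 and AUC-consistency from the hypotheses of Theorem 3 of CRV. In exchange, the merging step uses labels, which can be held out from the training sample.

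This use of labels is unavoidable. A rule that uses none is a special case of $m=1$, and $\psi_a(\varepsilon,1)\ge\varepsilon^{2a/(1+2a)}$. Proposition 3 below shows that $s_1$ alone attains this last rate. So, in the worst case, no label-free consensus improves on keeping a single pairwise rule by more than a constant. For $a=0$, the proof gives two distributions with the same marginal and the same exactly optimal pairwise rules, and no label-free method is consistent for both.

The exponents of $\varepsilon$ over $\mathcal P(a,c,\kappa)$ compare as follows.

| | Exponent | $a=0$ | $a\to1$ |
|---|---|---|---|
| Argument of CRV (Propositions 11 and 12) | $a/(1+a)$ | none | $1/2$ |
| Optimal without labels | $2a/(1+2a)$ | $0$ | $2/3$ |
| Optimal with $m\ge1/\varepsilon$ labels | $(1+2a)/(2+2a)$ | $1/2$ | $3/4$ |

Since $\psi_a$ is concave in $\varepsilon$, the upper bound extends to random pairwise rules by Jensen's inequality. Suppose a bipartite algorithm has expected deficit $O(n^{-\beta})$ with $\beta\le1$. Holding out half of the data then gives an expected VUS deficit $O(n^{-\beta(1+2a)/(2+2a)})$ over $\mathcal P(a,c,\kappa)$.

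The overlap level $\kappa$ enters the rates but not Theorem 1. It quantifies the fact that $\mathrm{AUC}_k$ says little about $s_k$ where classes $k$ and $k+1$ are both rare.

### 5.2 From AUC deficits to the VUS deficit

The upper bound rests on two results. Let $\bar\zeta_k$ be the projection of $\zeta_k$ in $L^2(\nu_k)$ onto the nondecreasing functions of $s_k$. This is the population version of $\widehat\zeta_k$.

**Proposition 2** (Calibration) *Under Assumption 1:*

1. $\int|\bar\zeta_k-\zeta_k|\,d\nu_k\le\sqrt{8\,\mathcal E_k(s_k)}$.
2. *There is a universal constant $C$ such that, for every interval $J$ and every $h>0$,*
$$\mathbb E\,\nu_k\{|\widehat\zeta_k-\bar\zeta_k|\ge h,\ \bar\zeta_k\in J\}\le C\,\frac{1+|J|/h}{mh^2}.$$

The first part bounds the absolute error at the order that Narasimhan and Agarwal (2013) obtain for the squared error. Its proof uses a thresholding argument akin to theirs. The second part is local in the value of the posterior. This matters because an error of size $h$ can only reverse pairs whose gap is $O(h)$.

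Next, let $G=\{\min_kw_k\ge\kappa\}$, and put

$$\Gamma_k=\{(x,x')\in G^2:\ell_{s_k}(x,x')>0\},\qquad \Gamma=\bigcup_k\Gamma_k .$$

**Proposition 3** (Misordered pairs) *Under the hypotheses of Theorem 2(1), there is $C=C(K,a,c,\kappa)$ such that:*

1. *For every measurable $f:\mathcal X\to[0,1]$,*
$$\mathbb E[f(X)\,\mathbb I_\Gamma]\le C\varepsilon^{\frac a{1+a}}\Big(\int_Gf\,d\mu\Big)^{\frac1{1+a}}.$$
2. *If $a>0$, then for every $H>0$,*
$$\mathbb E[\Delta\,\mathbb I_\Gamma\,\mathbb I\{\Delta\le H\}]\le C(H\varepsilon)^{\frac{2a}{1+2a}}.$$

The first part adapts a Hölder argument of Clémençon et al. (2008). The tie-breaking step ensures that, within $G$, the calibrated median errs only on $\Gamma$. This is what allows the two propositions to be combined.

### 5.3 Exact condition for the Kendall median

For the original procedure, the noise condition can be replaced by a majority condition, and this condition cannot be weakened.

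**Theorem 3** *Let Assumption 1 hold and let $g(X)$ have no atoms. Consider the condition*

$$\text{(M)}\qquad \#\{k:D_k(X,X')>0\}>(K-1)/2\quad\text{almost surely.}$$

1. *If (M) holds and $\mathcal S_1$ contains an optimal rule, then Kendall medians over $\mathcal S_1$ of (strongly) AUC-consistent rules are (strongly) VUS-consistent.*
2. *If (M) fails, there are pairwise optimal rules with a Kendall median $\bar s$, over the class of all rules, such that $\mathrm{VUS}(\bar s)<\mathrm{VUS}^*$.*

Assumption 2 with $a>0$ makes every $D_k$ positive almost surely. Hence part 1 contains Theorem 3 of CRV. Its proof is a form of the Condorcet property of Kemeny medians (Young and Levenglick 1978).

## 6 Conclusion

Calibration makes pairwise aggregation consistent whenever the classes share their support and an optimal ordering exists. For overlapping classes it is also minimax optimal at every accuracy level, noise exponent and label budget. The analysis identifies what labels add to the merging step and when further labels stop helping. We have not optimized the constants in $K$ and $\kappa$. Sharp rates under vanishing overlap, or with all $K(K-1)/2$ pairwise rules available, remain open.

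## Appendix: Technical proofs

### A.1 Proof of Proposition 1

Let $\Lambda(x_1,\dots,x_K)=\prod_k\eta_k(x_k)$. Take $X_1,\dots,X_K$ i.i.d. with law $\mu$. Let $\Lambda_s$ be the value of $\Lambda$ after sorting them by $s$, with random tie-breaking. Bayes' formula and exchangeability give

$$\mathrm{VUS}(s)=\frac{C_p}{K!}\,\mathbb E\Lambda_s. \tag{4}$$

Points with equal $g$ have equal posteriors, so $\Lambda_g$ does not depend on the tie-breaking.

*Part 1.* Starting from the order given by $s$, repeatedly swap adjacent points that are strictly inverted with respect to $g$. Each inverted pair is swapped exactly once. By (2), swapping $x$ and $x'$ increases $\Lambda$ by an amount in $[0,\Delta(x,x')]$. Given the points, a pair is initially inverted with probability $\ell_s$. Thus $\Lambda_g\ge\Lambda_s$ and $\mathbb E[\Lambda_g-\Lambda_s]\le\binom K2\mathbb E[\Delta\ell_s]$. Now apply (4).

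*Part 2.* Put $\rho_j=\eta_{j+1}/\eta_j=\zeta_j/(1-\zeta_j)$. If $g(x_1)\le\dots\le g(x_K)$ and $\pi$ is a permutation, then

$$
\frac{\Lambda(x_1,\dots,x_K)}{\Lambda(x_{\pi(1)},\dots,x_{\pi(K)})}=\prod_{j<K}Q_j,\qquad Q_j=\prod_{k>j}\frac{\rho_j(x_k)}{\rho_j(x_{\pi(k)})}\ge1. \tag{5}
$$

If $\pi$ lists $x_{j+1}$ before $x_j$, then $\{\pi(k):k>j\}\ne\{j+1,\dots,K\}$. In that case

$$Q_j\ge\rho_j(x_{j+1})/\rho_j(x_j)\ge1+D_j(x_j,x_{j+1}).$$

Since all $\rho_j$ lie in $[1/3,3]$, we have $\eta_k\ge\kappa_K$, and so $\Lambda\ge\kappa_K^K$.

Restrict $\mathbb E[\Lambda_g-\Lambda_s]$ to the event that $X_1,\dots,X_{j-1}\in E_-$, that $X_j,X_{j+1}\in E$, and that the remaining points lie in $E_+$. We obtain

$$\mathbb E[\Lambda_g-\Lambda_s]\ge4^{2-K}\kappa_K^K\,\mathbb E[D_j\ell_s\mathbb I\{X,X'\in E\}].$$

Average over $j$ and use (4). □

### A.2 Proof of Proposition 2

We drop the index $k$. Let $\mathcal R$ be the nested family consisting of $\emptyset$, $\mathcal X$ and the sets $\{s>z\}$ and $\{s\ge z\}$. Let $\mathcal M\subset L^2(\nu)$ be the closed convex cone of nondecreasing functions of $s$, and let $\Pi$ be the projection onto it. We use two classical facts (Brunk 1965; Crandall and Tartar 1980):

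(a) $\int_R(u-\Pi u)\,d\nu\le0$ for $R\in\mathcal R$, with equality for $R=\{\Pi u>t\}$ and for $R=\mathcal X$.

(b) $\Pi$ preserves order and is nonexpansive in $L^1(\nu)$.

We recall the arguments. The inequality in (a) follows from $\Pi u+\mathbb I_R\in\mathcal M$. For Lipschitz $\phi$ and small $\lambda$, both $\Pi u\pm\lambda\phi(\Pi u)$ lie in $\mathcal M$. Hence $u-\Pi u$ is orthogonal to $\phi(\Pi u)$, and the equalities follow by taking limits.

For (b), let $u\le v$ and $f=(\Pi u-\Pi v)_+$. Both $\Pi u-f$ and $\Pi v+f$ lie in $\mathcal M$. Adding the two projection inequalities gives $\|f\|_2^2\le\langle u-v,f\rangle\le0$, so order is preserved. For general $u,v$, integrate $|\Pi u-\Pi v|\le\Pi(u\vee v)-\Pi(u\wedge v)$.

In particular, we may take $\bar\zeta=\Pi\zeta$ with values in $[0,1]$.

*Part 1.* Let $V_t=\{\zeta>t\}$ and

$$M(t)=(\nu\otimes\nu)\{(x,x'):x\notin V_t,\ x'\in V_t,\ s(x)\ge s(x')\}.$$

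By (3), $\int_0^1M(t)\,dt\le\mathcal E(s)/2$. We claim that $\mathbb I_{V_t}$ is within $L^1(\nu)$ distance $2\sqrt{M(t)}$ of $\mathcal M$. This is clear if $V_t$ or its complement is null.

Otherwise choose $z$ with $\nu\{s>z\}\le\nu(V_t)\le\nu\{s\ge z\}$. Put $\alpha=\nu(\{s\ge z\}\setminus V_t)$ and $\beta=\nu(V_t\setminus\{s>z\})$. Then $\alpha\beta\le M(t)$. By the choice of $z$, the set $V_t$ differs from $\{s\ge z\}$ by measure at most $2\alpha$, and from $\{s>z\}$ by measure at most $2\beta$. This proves the claim.

Distance to $\mathcal M$ is convex, and $\zeta=\int_0^1\mathbb I_{V_t}\,dt$. Therefore

$$\inf_{u\in\mathcal M}\|\zeta-u\|_1\le2\int_0^1\sqrt{M(t)}\,dt\le\sqrt{2\mathcal E(s)}.$$

By (b), $\|\zeta-\Pi\zeta\|_1\le2\|\zeta-u\|_1$ for every $u\in\mathcal M$. Part 1 follows.

*Part 2.* Write $Z=\mathbb I\{Y=k+1\}$ and $W=\mathbb I\{Y\in\{k,k+1\}\}$. Let $P$ and $P_m$ denote true and empirical means. Fix $t\in\mathbb R$ and $h>0$, and set

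$$S=\{\widehat\zeta>t+h\}\setminus\{\bar\zeta>t\},\qquad \xi=Z-(t+h)W.$$

The set $S$ is empty unless $0\le t<t+h\le1$, which we assume. Then $|\xi|\le W$. Moreover, $S$ belongs to the deterministic nested family $\mathcal A=\{R\setminus\{\bar\zeta>t\}:R\in\mathcal R\}$.

For $A\in\mathcal A$, fact (a) gives $\int_A\zeta\,d\nu\le\int_A\bar\zeta\,d\nu\le t\nu(A)$. Hence $P(\xi\mathbb I_A)\le-h\nu(A)$. Fact (a) for the empirical projection gives $P_m((Z-\widehat\zeta W)\mathbb I_S)\ge0$, and so $P_m(\xi\mathbb I_S)\ge0$. Consequently

$$h\,\nu(S)\le(P_m-P)(\xi\mathbb I_S). \tag{6}$$

The members of $\mathcal A$ with measure at most $r$ have a union $A_r$ with $\nu(A_r)\le r$. After symmetrization by random signs, and given the sample, the sums over these sets are partial sums in a fixed order. Doob's $L^4$ inequality and Khintchine's inequality give

$$
\mathbb E\sup_{A\in\mathcal A,\ \nu(A)\le r}|m(P_m-P)(\xi\mathbb I_A)|^4\le C\,\mathbb E\Big(\sum_iW_i\mathbb I_{A_r}(X_i)\Big)^2\le C\big((mr)^2+mr\big).
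$$

Let $r_0=1/(mh^2)\ge1/m$. For $r\ge r_0$, inequality (6) and Markov's inequality yield

$$\mathbb P\{r<\nu(S)\le2r\}\le C\,\frac{(mr)^2}{(mhr)^4}=C(r_0/r)^2.$$

Summing over $r=2^jr_0$, $j\ge0$, gives $\mathbb E\nu(S)\le Cr_0$. The same argument applies to $S'=\{\bar\zeta>t\}\setminus\{\widehat\zeta>t-h\}$, with $\xi=(t-h)W-Z$ and the family of sets $\{\bar\zeta>t\}\setminus R$.

Finally, cover $J$ by at most $2+3|J|/h$ intervals of the form $(t-h/3,t]$. Suppose that $\bar\zeta(x)$ lies in such an interval and $|\widehat\zeta(x)-\bar\zeta(x)|\ge h$. Then $x$ lies in the set $S$ with parameters $(t,h/3)$, or in the set $S'$ with parameters $(t-h/3,h/3)$. Summing the bounds completes the proof. □

### A.3 Proof of Proposition 3

By (3), $\mathbb E[D_k\mathbb I_{\Gamma_k}]\le\varepsilon/\kappa^2$.

*Part 1.* The case $a=0$ is trivial. For $a>0$, let $N_k(x)=\mu\{x':(x,x')\in\Gamma_k\}$, which vanishes outside $G$. Hölder's inequality and Assumption 2 give

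$$N_k(x)\le c^{\frac1{1+a}}\Big(\int D_k(x,x')\,\mathbb I_{\Gamma_k}(x,x')\,d\mu(x')\Big)^{\frac a{1+a}}.$$

Hence $\|N_k\|_{L^{1+1/a}(\mu)}\le C\varepsilon^{a/(1+a)}$. Apply Hölder's inequality to each term of $\mathbb E[f(X)\mathbb I_\Gamma]\le\sum_k\int_GfN_k\,d\mu$, and use $f^{1+a}\le f$.

*Part 2.* By Assumption 2, the distribution function $F$ of $g(X)$ is continuous. So $U=F(g(X))$ and $U'=F(g(X'))$ are independent and uniform. For every $t$ and every $v>0$,

$$\mathbb P\{g(X)\le t<g(X'),\ |U-U'|\le v\}\le\mathbb P\{U\le F(t)\le U'\le U+v\}\le v^2/2.$$

Integrating over $t\in[0,K-1]$ gives $\mathbb E[\Delta\mathbb I\{|U-U'|\le v\}]\le Kv^2$.

If $|U-U'|>v$, the points $y$ with $g(y)$ between $g(X)$ and $g(X')$ have mass greater than $v$. Each of them satisfies $D_k(X,y)\le D_k(X,X')$. Assumption 2 then forces $D_k(X,X')\ge(v/c)^{1/a}$ for every $k$. By Markov's inequality on each $\Gamma_k$,

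$$\mathbb P\{(X,X')\in\Gamma,\ |U-U'|>v\}\le C\varepsilon v^{-1/a}.$$

The quantity to be bounded is therefore at most $Kv^2+CH\varepsilon v^{-1/a}$. Take $v=(H\varepsilon)^{a/(1+2a)}$. □

### A.4 Proof of Theorem 1

Suppose $g(x)<g(x')$ and $\ell_{\widehat s}(x,x')>0$. Then $\widehat g(x)\ge\widehat g(x')$. It follows that, for all pairs,

$$
\Delta(x,x')\,\mathbb I\{\ell_{\widehat s}(x,x')>0\}\le\sum_k\big(|\widehat\zeta_k-\zeta_k|(x)+|\widehat\zeta_k-\zeta_k|(x')\big). \tag{7}
$$

By Proposition 1, it suffices to show that $\int|\widehat\zeta_k-\zeta_k|\,d\mu\to0$ for each $k$.

In the notation of A.2, let $\delta_m$ be the supremum of $|(P_m-P)(Z\mathbb I_R)|$ and $|(P_m-P)(W\mathbb I_R)|$ over $R\in\mathcal R$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function has uniform error above $u$ with probability at most $2e^{-2mu^2}$. Apply it, given $s_k$, to the variable equal to $s_k(X)$ when $Z=1$ and to $-\infty$ otherwise. Do the same for $W$. This gives

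$$\mathbb P\{\delta_m>u\}\le4e^{-2mu^2}.$$

Thus $\delta_{m_n}\to0$ in probability. If $m_n/\log n\to\infty$, the convergence is almost sure by the Borel–Cantelli lemma.

By (6) and its analogue for $S'$, both $\nu(S)$ and $\nu(S')$ are at most $4\delta_m/h$. The covering argument of A.2 then gives $\nu_k\{|\widehat\zeta_k-\bar\zeta_k|\ge h\}\le C\delta_m/h^2$ for $h\le1$. With Proposition 2(1), for all $h,\kappa\in(0,1]$,

$$
\int|\widehat\zeta_k-\zeta_k|\,d\mu\le\mu\{w_k<\kappa\}+\kappa^{-1}\Big(\sqrt{8\mathcal E_k(s_k)}+h+C\delta_m/h^2\Big).
$$

Let $n\to\infty$, then $h\to0$, then $\kappa\to0$. The result follows because $w_k>0$. □

### A.5 Proof of Theorem 2: upper bound

Here $C$ depends only on $K,a,c,\kappa$. Expectations also cover the calibration sample, which is independent of $(X,X')$. Let $\widehat\Gamma=\{(x,x')\in G^2:\ell_{\widehat s}(x,x')>0\}$. Since

$$\mathbb E[\Delta\ell_{\widehat s}]\le\mathbb E[\Delta\mathbb I_{\widehat\Gamma}]+2K\mu(G^c),$$

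Proposition 1 reduces the claim to $\mathbb E[\Delta\mathbb I_{\widehat\Gamma}]\le C\psi_a(\varepsilon,m)$.

If $s_k(x)<s_k(x')$ for all $k$, then $\widehat g(x)\le\widehat g(x')$, and tie-breaking gives $\widehat s(x)<\widehat s(x')$. Hence $\widehat\Gamma\subset\Gamma$. Note that $\Gamma$ does not depend on the sample.

Put $b_k=|\bar\zeta_k-\zeta_k|$, $e_k=|\widehat\zeta_k-\bar\zeta_k|$ and $\gamma=\varepsilon^{a/(1+a)}$. For $h\in2^{\mathbb Z}$ with $h<K$, define

$$\Omega_{k,h}=\{(X,X')\in\Gamma,\ h<\Delta\le2h,\ b_k(X)\le h,\ e_k(X)\ge h/(4K)\}.$$

On $\widehat\Gamma$, inequality (7) bounds $\Delta$ by the sum of the $4(K-1)$ terms $b_k(X)$, $b_k(X')$, $e_k(X)$, $e_k(X')$. Either some $b$-term is at least $\Delta/(4K)$, or all $b$-terms are smaller and some $e$-term is at least $\Delta/(4K)$. By symmetry in $(X,X')$, for every $H\ge0$,

$$
\mathbb E[\Delta\mathbb I_{\widehat\Gamma}\mathbb I\{\Delta>H\}]\le8K\sum_k\mathbb E[b_k(X)\mathbb I_\Gamma]+4\sum_k\sum_{h>H/2}h\,\mathbb P(\Omega_{k,h}). \tag{8}
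$$

On $G$ we have $\mu\le\nu_k/\kappa$. Propositions 2(1) and 3(1) therefore bound the first sum by

$$C\gamma\,\varepsilon^{\frac1{2+2a}}=C\varepsilon^{\frac{1+2a}{2+2a}},$$

which is the leading term of (1). For the second sum we claim that

$$
\mathbb P(\Omega_{k,h})\le C\min\Big\{\gamma,\ \frac1{mh^2},\ \gamma\,(mh^3)^{-\frac1{1+a}}\Big\}. \tag{9}
$$

The first bound is Proposition 3(1) with $f=1$. For the second, note that $|\bar\zeta_k(X)-\zeta_k(X')|\le3h$ on $\Omega_{k,h}$. Condition on $X'$ and apply Proposition 2(2) with $|J|=6h$. For the third, use Proposition 3(1) with $f(x)=\mathbb P\{e_k(x)\ge h/(4K)\}$. Indeed, Proposition 2(2) with $J=[0,1]$ gives $\int_Gf\,d\mu\le C/(mh^3)$.

It remains to obtain each term of the minimum in (1).

*Third term.* Take $H=0$ in (8). Use the first bound of (9) for $h\le(m\gamma)^{-1/2}$ and the second for larger $h$. Both geometric sums are at most $C\sqrt{\gamma/m}$, as required. If $a=0$, this term is the minimum and we are done. Assume now that $a>0$.

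*First term.* Use $\widehat\Gamma\subset\Gamma$ and Proposition 3(2) with $H=K$.

*Second term.* Let $v=(\varepsilon^2/m)^{a/(2+5a)}$ and $H=(mv)^{-1/2}$. Then

$$H\varepsilon=v^{2+1/a},\qquad mH^3=H/v. \tag{10}$$

By Proposition 3(2), pairs with $\Delta\le H$ contribute at most $Cv^2$. For the others, use (8) and the third bound of (9). Since $3/(1+a)>1$, the sum over $h>H/2$ is at most

$$CH\gamma\,(mH^3)^{-\frac1{1+a}}=C(H\varepsilon)^{\frac a{1+a}}v^{\frac1{1+a}}=Cv^2 .$$

As $v^2$ is the second term of the minimum, the proof is complete. □

### A.6 Proof of Theorem 2: lower bound

We use Assouad's method (see Tsybakov 2009). The construction contains cells that may lie just below or just above a reference set, while the same pairwise rules remain accurate in either case. The positive constants $C_K$ and $c_K$ depend only on $K$ and may change from line to line.

*Construction.* Choose integers $N,L\ge1$ and reals $H>0$ and $0<\delta\le v$. Put $r=v^{1/a}$ if $a>0$, and $r=0$ if $a=0$. We require

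$$
Nv\le1,\quad NH\le1,\quad r\le H,\quad m\delta H^2\le L,\quad N\big(\delta vr+\delta^2H\,\mathbb I\{L>1\}\big)\le2\varepsilon. \tag{11}
$$

Let $\mu$ be uniform on $[0,1)$; if $d>1$, add uninformative coordinates. Partition $[0,1)$ into intervals $A_j$ of length $\delta/4$ and $B_j$ of length $v/4$, for $0\le j<N$, and two further intervals $E_\pm$ of equal length. Then $\mu(E_\pm)\ge1/4$. On each of these intervals, let $u\in[0,1)$ be the affine coordinate.

Cut each $A_j$ into $L$ equal cells. A vector $\sigma\in\{-,+\}^{NL}$ assigns a sign to every cell, and so splits $A_j$ into $A_j^-$ and $A_j^+$. With $o_j=1+5j/N$, define:

| Region | $\theta_1$ | $\theta_2$ |
|---|---|---|
| $E_-$ | $u$ | $u$ |
| $A_j^-$ | $o_j+ru$ | $o_j+ru$ |
| $B_j$ | $o_j+r(1+u)$ | $o_j+H+r(1+u)$ |
| $A_j^+$ | $o_j+H+r(2+u)$ | $o_j+H+r(2+u)$ |
| $E_+$ | $6+u$ | $6+u$ |

Set $\zeta_1=1/4+\theta_1/14$, and $\zeta_k=1/4+\theta_2/14$ for $k\ge2$. These functions determine the posteriors, hence a distribution $P_\sigma$. All $\zeta_k$ lie in $[1/4,3/4]$, so all $\eta_k\ge\kappa_K$.

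*The assumptions hold.* On the block $A_j\cup B_j$, both $\theta_i$ lie in $I_j=[o_j,o_j+4/N]$. List the regions in the order $E_-,A_0^-,B_0,A_0^+,A_1^-,\dots,E_+$, and sort each region by $u$. Both $\theta_i$ are nondecreasing along this order, which gives Assumption 1.

For Assumption 2, let $a>0$ and $t\in[0,7]$, and consider $\mathbb E|\theta_i(X)-t|^{-a}$.

- Each of $E_\pm$ contributes at most $2/(1-a)$.
- On each of $A_j^-,B_j,A_j^+$, the image of $\mu$ under $\theta_i$ has density at most $v/r$ on an interval of length $r$. Since $r^a=v$, each contributes at most $2/(1-a)$. At most two of the $I_j$ lie at distance less than $1/N$ from $t$, so these blocks contribute at most $12/(1-a)$.
- For each integer $q\ge1$, at most two of the $I_j$ lie at a distance in $[q/N,(q+1)/N)$. Each block has mass at most $1/N$. These blocks contribute at most $(2/N)\sum_{q\le7N}(q/N)^{-a}\le14/(1-a)$.

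Rescaling from $\theta_i$ to $\zeta_k$ gives Assumption 2 with constant $420/(1-a)$. Thus $P_\sigma\in\mathcal P(a,c,\kappa)$.

*The pairwise rules.* Let $s_1$ follow the order $E_-,B_0,A_0,B_1,A_1,\dots,E_+$. For $k\ge2$, let $s_k$ follow the order $E_-,A_0,B_0,A_1,B_1,\dots,E_+$. Each interval is sorted by $u$. These rules do not depend on $\sigma$.

The rule $s_1$ misorders $A_j^-\times B_j$, where $D_1\le r$. For $k\ge2$, the rule $s_k$ misorders $A_j^+\times B_j$, where $D_k\le r$. The only other errors are between $A_j^-$ and $A_j^+$. They occur only if $L>1$, and there every $D_k\le H$. By (3) and (11), $\mathcal E_k(s_k)\le C_K\varepsilon$ under every $P_\sigma$.

*Testing.* Let $\sigma$ and $\sigma'$ differ on one cell $Q\subset A_j$. The two posteriors agree outside $Q$. On $Q$ they differ by at most $C_KH$ and are bounded below by $\kappa_K$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

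$$\mathrm{KL}(P_\sigma^{\otimes m},P_{\sigma'}^{\otimes m})\le C_K\,m\delta H^2/L\le C_K .$$

We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov 2009, Lemma 2.6).

The two distributions order each pair in $Q\times B_j$ in opposite ways, with $\Delta\ge H/14$ under both. For any rule, the two values of $\ell$ on such a pair therefore sum to $1$. Let $\mathcal L_\sigma(Q)=\int_{Q\times B_j}\Delta\,\ell_{\widetilde s}\,d\mu^{\otimes2}$, computed under $P_\sigma$. Then

$$\mathbb E_\sigma\mathcal L_\sigma(Q)+\mathbb E_{\sigma'}\mathcal L_{\sigma'}(Q)\ge c_KH\delta v/L .$$

Sum over the $NL$ cells and average over $\sigma$. Proposition 1(2), with $E=\bigcup_j(A_j\cup B_j)$, yields

$$\mathfrak R(C_K\varepsilon,m)\ge c_K\,N\delta vH. \tag{12}$$

*Choice of parameters.* First take $N=H=1$, $L=m$, $\delta=\sqrt\varepsilon$ and $v=\varepsilon^{a/(2+2a)}$. Then (11) holds, and $N\delta vH=\varepsilon^{(1+2a)/(2+2a)}$. This is the leading term of (1). If $m>1/\varepsilon$, it is at least $\psi_a(\varepsilon,m)/2$.

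For $m\le1/\varepsilon$, we also take $L=1$, $\delta=v$ and $N=\lfloor n\rfloor$, with the following values.

| Range of $m$ | $v$ | $H$ | $n$ |
|---|---|---|---|
| $m\le\varepsilon^{-a/(1+2a)}$ | $\varepsilon^{a/(1+2a)}$ | $1$ | $1$ |
| $\varepsilon^{-a/(1+2a)}<m\le\varepsilon^{-3a/(1+a)}$ | $(\varepsilon^2/m)^{a/(2+5a)}$ | $(mv)^{-1/2}$ | $1/H$ |
| $\varepsilon^{-3a/(1+a)}<m\le1/\varepsilon$ | $\varepsilon^{a/(1+a)}$ | $(mv)^{-1/2}$ | $1/v$ |

Some ranges may be empty. In every row, $mvH^2\le1$ and $nv^2r\le\varepsilon$; for the second row, use (10). The remaining conditions of (11) are checked as follows.

- In the first row they are immediate.
- In the second row, the range of $m$ gives $mv\ge1$ and $mv^3\le1$. Hence $r\le v\le H\le1$.
- In the third row, $mv^3\ge1$ gives $H\le v$. If $a>0$, then $(r/H)^2=m\varepsilon v^{1/a}\le1$, so $r\le H$.

In each case $n\ge1$, so $N\ge n/2$. In the three rows, $nv^2H$ equals the first, second and third term of the minimum in (1), respectively. Combining the two choices of parameters in (12) gives

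$$\mathfrak R(C_K\varepsilon,m)\ge c_K\,\psi_a(\varepsilon,m).$$

We may assume $C_K\ge1$ and apply this with $\varepsilon/C_K$ in place of $\varepsilon$. All exponents of $\varepsilon$ in (1) are at most $1$, so $\psi_a(\varepsilon/C_K,m)\ge\psi_a(\varepsilon,m)/C_K$. The result follows. □

### A.7 Proof of Theorem 3

*Part 1.* Let $\Omega$ be the set of pairs such that, for some $k$, both $D_k>0$ and $\ell_{s_k}>0$. By (3), for every $t>0$,

$$\mu^{\otimes2}(\Omega)\le\sum_k\Big(\mathcal E_k(s_k)/t+\mathbb P\{0<w_k(X)w_k(X')D_k\le t\}\Big).$$

Thus $\mu^{\otimes2}(\Omega)\to0$ in the same mode as the AUC deficits.

Let $s^*\in\mathcal S_1$ be optimal and let $\bar s$ be a median. Almost every pair has $\Delta>0$. For such a pair outside $\Omega$, the difference $T(s^*,s_k)-T(\bar s,s_k)$ equals $\ell_{\bar s}$ if $D_k>0$. It is at least $-\ell_{\bar s}$ otherwise. By (M), the sum over $k$ is at least $\ell_{\bar s}$. On $\Omega$, the sum is at least $\ell_{\bar s}-K$. Hence, given the rules,

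$$0\ge\sum_k\big(\tau(s^*,s_k)-\tau(\bar s,s_k)\big)\ge\mathbb E\ell_{\bar s}-K\mu^{\otimes2}(\Omega).$$

Proposition 1 and $\Delta\le K$ give the conclusion.

*Part 2.* If (M) fails, there is a set $J$ of at least $(K-1)/2$ indices such that the vector $(\zeta_k(X))_{k\in J}$ has an atom. Each $\zeta_k$ is a nondecreasing function of $g$, and $g(X)$ has no atoms. So there is a set $I=\{\alpha<g<\beta\}$ of positive mass on which every $\zeta_k$, $k\in J$, is constant.

Let $\bar s=\alpha+\beta-g$ on $I$, and $\bar s=g$ elsewhere. Take $s_k=\bar s$ for $k\in J$, and $s_k=g$ otherwise. These rules are pairwise optimal. On almost every pair none of them is tied, and $\bar s$ agrees with at least half of them. Hence $\bar s$ maximizes $\sum_kT(s,s_k)$ almost everywhere and is a median.

With positive probability, the $K$ points in (4) all lie in $I$ and have distinct values of $g$. Then $\bar s$ reverses their order, so $Q_j\ge\rho_j(x_K)/\rho_j(x_1)$ in (5). This ratio exceeds $1$ for some $j$, and therefore $\Lambda_{\bar s}<\Lambda_g$. Since $\Lambda_{\bar s}\le\Lambda_g$ always, (4) gives $\mathrm{VUS}(\bar s)<\mathrm{VUS}^*$. □

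## References

Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *Journal of Machine Learning Research*, 15, 1653–1674.

Brunk, H. D. (1965). Conditional expectation given a σ-lattice and applications. *The Annals of Mathematical Statistics*, 36, 1339–1350.

Clémençon, S., & Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. In *Proceedings of ICML* (pp. 441–448).

Clémençon, S., & Robbiano, S. (2015). The TreeRank Tournament algorithm for multipartite ranking. *Journal of Nonparametric Statistics*, 27, 107–126.

Clémençon, S., Lugosi, G., & Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36, 844–874.

Clémençon, S., Depecker, M., & Vayatis, N. (2013). Ranking forests. *Journal of Machine Learning Research*, 14, 39–73.

Clémençon, S., Robbiano, S., & Vayatis, N. (2013). Ranking data with ordinal labels: optimality and pairwise aggregation. *Machine Learning*, 91, 67–104.

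Crandall, M. G., & Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78, 385–390.

Fürnkranz, J., Hüllermeier, E., & Vanderlooy, S. (2009). Binary decomposition methods for multipartite ranking. In *Proceedings of ECML PKDD, Part I* (pp. 359–374).

Lukasik, M., Chen, L., Narasimhan, H., Menon, A. K., et al. (2025). Bipartite ranking from multiple labels: on loss versus label aggregation. In *Proceedings of ICML*. arXiv:2504.11284.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18, 1269–1283.

Narasimhan, H., & Agarwal, S. (2013). On the relationship between binary classification, bipartite ranking, and binary class probability estimation. In *Advances in Neural Information Processing Systems 26* (pp. 2913–2921).

Scurfield, B. (1996). Multiple-event forced-choice tasks in the theory of signal detectability. *Journal of Mathematical Psychology*, 40, 253–269.

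Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Uematsu, K., & Lee, Y. (2015). Statistical optimality in multipartite ranking and ordinal regression. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 37, 1080–1094.

Young, H. P., & Levenglick, A. (1978). A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35, 285–300.

Zadrozny, B., & Elkan, C. (2002). Transforming classifier scores into accurate multiclass probability estimates. In *Proceedings of KDD* (pp. 694–699).
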